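\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\BSTC}{\mathsf{BSTC}}
\newcommand{\WARP}{\mathsf{WARP}}
\newcommand{\choice}{\mathtt{c}}
\newcommand{\menus}{\mathrm{Pow}^{+}(U)}
\newcommand{\F}{\mathcal{F}}

\title{\bf Lifting choices by layers:\\
A short solution of the decision problem for\\
Boolean set theory with a choice correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A total choice on a set $U$ selects a nonempty part of every nonempty subset
of $U$. Cantone, Giarlotta, Maugeri, and Watson studied the satisfiability of
quantifier-free formulae of Boolean set theory with singletons and a symbol
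for a total choice. They proved that the problem is NP-complete when the
choice is unrestricted or obeys Sen's axiom $(\beta)$. Under Chernoff's axiom
$(\alpha)$, and under the weak axiom of revealed preference, they proved
membership in NEXPTIME, and NP-completeness for a bounded number of choice
terms. We give a short proof of these results by one quadratic reduction to
choice-free formulae. The proof also removes the bound: all four problems are
NP-complete for arbitrary formulae. We add that the problem for
rationalizable choices is PSPACE-hard.
\end{abstract}

\section{Introduction}

This paper concerns a decision problem arising in rational choice theory. An
agent is described there by a \emph{choice}, which records the items that she
finds acceptable in each menu. Her rationality is measured by axioms that
relate different menus. Three classical ones are Chernoff's contraction axiom
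$(\alpha)$~\cite{Che54}, Sen's expansion axiom $(\beta)$~\cite{Sen71}, and the
weak axiom of revealed preference ($\WARP$), which goes back to
Samuelson~\cite{Sam38}.

Cantone, Giarlotta, and Watson~\cite{CGW17} introduced a quantifier-free
language, $\BSTC$, for reasoning about a total choice. The main theorem of
their paper, and of its extended version with Maugeri~\cite{CGMW}, says that
satisfiability of $\BSTC$-formulae is
\begin{itemize}
\item NP-complete, if the choice is unrestricted or subject to $(\beta)$;
\item in NEXPTIME, and NP-complete when the number $k$ of choice terms is
bounded, if the choice is subject to $(\alpha)$ or to $\WARP$.
\end{itemize}
The difficulty is that a formula mentions only $k$ menus, whereas the axioms
speak of all menus. One must therefore decide whether a partial choice can be
\emph{lifted} to a total one that obeys the axioms. For $\WARP$, this is done
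in~\cite{CGMW} by ordering the regions of an Euler diagram, and the ordering
is then carried over to a calculus of places, ample sets, and promising sets.
For $(\alpha)$, a different argument adds one conjunct for each nonempty set
of menus. Both constructions are exponential in $k$.

We replace both by one observation. Choose from the union of the given menus,
discard every menu that meets the chosen set, and repeat. This produces at
most $k$ sets, which we call \emph{layers}. The part of a menu lying in the
first layer that it meets is \emph{contained in} its choice set under
$(\alpha)$, and \emph{equal to} it under $\WARP$. Conversely, such layers yield
explicit liftings. So $k$ extra set variables express liftability, and all
four problems reduce in the same way to the choice-free language. We obtain
the theorem above, with NP-completeness for unbounded $k$ in all four cases
(Theorem~\ref{thm:main}). The only result quoted in the proof is the
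NP-hardness of propositional satisfiability.

Several ingredients are not new. The plan of replacing choice terms by
variables and then lifting comes from~\cite{CGW17,CGMW}. So do the unrestricted
and $(\beta)$ cases, of which we only streamline the presentation. Describing
$\WARP$ by a ranking is classical~\cite{Arr59,Ric66}, and layers are a form of
Lewis's systems of spheres~\cite{Lew73}. The discarding procedure is an
analogue of the stratification of default rules used by Pearl and
Goldszmidt~\cite{Pea90,GP91}. The closest complexity result outside choice
theory that we know is that of Friedman and Halpern~\cite{FH94}, who prove
NP-completeness for conditional logics in which all worlds share one
preference order. The $\WARP$ case is akin to theirs, but a choice obeying only
$(\alpha)$ need not come from any preference. Our contribution is to use the
same short list of layers for both axioms, which gives a single polynomial
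reduction.

The extended version~\cite{CGMW} also has lifting theorems for other
properties, which play no part in its main theorem and are not treated here.
It ends with a further claim, absent from its abstract, that satisfiability is
NP-complete for \emph{rationalizable} choices. For that problem the same
authors state in~\cite{CGMW23} only NP-hardness and membership in NEXPTIME. We
show that it is PSPACE-hard, so the further claim fails unless
$\mathrm{NP}=\mathrm{PSPACE}$.

Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:lift}
constructs the liftings, and Sections~\ref{sec:syntax}--\ref{sec:decision}
complete the proof of the main theorem. Section~\ref{sec:compl} holds
complements that the proof does not use.

\section{Preliminaries on choice theory}\label{sec:prelim}

Let $U$ be a nonempty set, possibly infinite. Its elements are \emph{items},
its nonempty subsets are \emph{menus}, and $\menus$ is the set of all menus.

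\begin{definition}
A \emph{choice} with domain $\Omega\subseteq\menus$ is a map $c$ such that
$\emptyset\neq c(A)\subseteq A$ for all $A\in\Omega$. We write
$c\colon\Omega\rightrightarrows U$, and call $c$ \emph{total} if
$\Omega=\menus$.
\end{definition}

Each of the following axioms is a requirement on all pairs $A\subseteq B$ of
menus in the domain:
\begin{center}
\begin{tabular}{ll}
$(\alpha)$ & $A\cap c(B)\subseteq c(A)$;\\[2pt]
$(\beta)$ & $c(A)\cap c(B)\neq\emptyset\ \Longrightarrow\ c(A)\subseteq c(B)$;\\[2pt]
$\WARP$ & $A\cap c(B)\neq\emptyset\ \Longrightarrow\ c(A)=A\cap c(B)$.
\end{tabular}
\end{center}
Clearly $\WARP$ implies $(\alpha)$ and $(\beta)$. Conversely, when
$A\cap c(B)\neq\emptyset$, axiom $(\alpha)$ gives one of the two inclusions
needed for $\WARP$, and $(\beta)$ then gives the other. Throughout, $\F$ is one
of these three axioms or the empty requirement.

\section{Liftings}\label{sec:lift}

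\begin{definition}
An \emph{$\F$-lifting} of a choice $c$ is a total choice on the same set $U$
that extends $c$ and satisfies $\F$.
\end{definition}

When nothing is required, a lifting always exists: select every item of each
menu outside the domain. For $\WARP$ and $(\alpha)$ we use the following
notion.

\begin{definition}
A \emph{layering} of length $\tau$, where $\tau$ is an ordinal, is a sequence
$D=(D_t)_{t<\tau}$ of subsets of $U$. Put $D_\tau:=U$, and define a total
choice by
\[
\ell_D(A):=A\cap D_t,\qquad
\text{where $t\le\tau$ is least such that $A\cap D_t\neq\emptyset$.}
\]
\end{definition}

Layers may overlap or be empty. Only finite domains and finite layerings are
needed for the decision problem, but the general case has the same proof.

\begin{lemma}\label{lem:layer}
For every layering $D$, the choice $\ell_D$ satisfies $\WARP$, and hence
$(\alpha)$.
\end{lemma}

\begin{proof}
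Let $A\subseteq B$, and let $D_t$ be the first layer that $B$ meets. Then $A$
meets no earlier layer. So if $A\cap\ell_D(B)=A\cap D_t$ is nonempty, it equals
$\ell_D(A)$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $c^+$ be any total choice and let $\Omega\subseteq\menus$. There is a
layering $D$, of length at most $|\Omega|$ if $\Omega$ is finite, such that
every $A\in\Omega$ satisfies
\begin{equation}\label{eq:peel}
\ell_D(A)=A\cap c^+(B)\qquad\text{for some menu }B\supseteq A.
\end{equation}
\end{lemma}

\begin{proof}
Recursively, let $\Omega_t$ consist of the menus of $\Omega$ that meet no $D_s$
with $s<t$. Stop if $\Omega_t$ is empty, and otherwise put
\[
D_t:=c^+\Bigl(\bigcup\Omega_t\Bigr).
\]
Being a nonempty subset of $\bigcup\Omega_t$, this layer meets a member of
$\Omega_t$. Thus each step discards a menu, and the recursion stops, within
$|\Omega|$ steps if $\Omega$ is finite. Every $A\in\Omega$ then meets one of
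the layers constructed. If $D_t$ is the first, then $A\in\Omega_t$, and
\eqref{eq:peel} holds with $B=\bigcup\Omega_t$.
\end{proof}

\subsection{Lifting of $\WARP$ and of axiom $(\alpha)$}

\begin{theorem}\label{thm:layers}
A choice $c\colon\Omega\rightrightarrows U$ has
\begin{enumerate}
\item[(a)] a $\WARP$-lifting if and only if there is a layering $D$ with
$\ell_D(A)=c(A)$ for all $A\in\Omega$;
\item[(b)] an $(\alpha)$-lifting if and only if it satisfies $(\alpha)$ and
there is a layering $D$ with $\ell_D(A)\subseteq c(A)$ for all $A\in\Omega$.
\end{enumerate}
If $|\Omega|\le k$ with $k$ finite, then $D$ may be required to have
length $k$.
\end{theorem}

\begin{proof}
\emph{(Necessity)} Apply Lemma~\ref{lem:peel} to a lifting $c^+$. The nonempty
set in \eqref{eq:peel} equals $c^+(A)=c(A)$ if $c^+$ satisfies $\WARP$. It is
contained in $c(A)$ if $c^+$ satisfies $(\alpha)$, and in that case $c$
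inherits $(\alpha)$. To reach length $k$, append empty layers.

\emph{(Sufficiency)} In (a), $\ell_D$ is a lifting by Lemma~\ref{lem:layer}.
In (b), define a total choice by
\[
c^+(A):=\ell_D(A)\ \cup\ \bigcup\{A\cap c(E): A\subseteq E\in\Omega\}.
\]
If $A\in\Omega$, the two hypotheses put every set of this union inside $c(A)$,
and $E=A$ contributes all of $c(A)$. Thus $c^+$ extends $c$. To check
$(\alpha)$, let $A\subseteq B$ and $u\in A\cap c^+(B)$. If $u\in\ell_D(B)$,
then $u\in\ell_D(A)$ by Lemma~\ref{lem:layer}. Otherwise $u\in c(E)$ for some
$E\in\Omega$ that contains $B$, and hence $A$. Either way $u\in c^+(A)$.
\end{proof}

\subsection{Lifting of axiom $(\beta)$}

The next theorem and the use of connected components are from~\cite{CGW17}.
Taking items as vertices saves a case distinction.

\begin{theorem}\label{thm:beta}
A choice $c\colon\Omega\rightrightarrows U$ has a $(\beta)$-lifting if and only
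if it satisfies $(\beta)$.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, given a menu $A$, let $G_A$ be the graph
on $A$ in which two items are adjacent when both lie in $c(E)$ for some
$E\in\Omega$ with $E\subseteq A$. If $A\in\Omega$, then $c(A)$ is a clique of
$G_A$, and by $(\beta)$ no edge leaves it, so it is a connected component.
Extend $c$ by letting $c^+(A)$ be any component of $G_A$ for $A\notin\Omega$.
If $A\subseteq B$, then $G_A$ is a subgraph of $G_B$. So $c^+(A)$ is connected
in $G_B$, and it lies inside the component $c^+(B)$ whenever it meets it.
\end{proof}

\section{The satisfiability problem}

\subsection{Syntax of $\BSTC$}\label{sec:syntax}

\emph{Terms} are built from set variables, the constant $\varnothing$, and
singletons $\{x\}$ of individual variables, using $\cup$, $\cap$, $\setminus$,
and a unary symbol $\choice$. A term $\choice(T)$ is a \emph{choice term};
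nesting is allowed. \emph{Formulae} are propositional combinations of
\emph{atoms} $S=T$ and $S\subseteq T$. The expressions $x\in T$ and $x=y$
abbreviate $\{x\}\subseteq T$ and $\{x\}=\{y\}$. The fragment without
$\choice$ is called $\BSTC^-$, and $|\varphi|$ is the number of symbols in
$\varphi$.

\subsection{Semantics of $\BSTC$}

An \emph{assignment} $M$ over a nonempty universe $U$ interprets individual
variables as items, set variables as subsets of $U$, and $\choice$ as a total
choice. The other symbols have their usual meaning, and $T^M$ is the value of
the term $T$. We call $M$ an \emph{$\F$-model} of $\varphi$ if $\varphi$ is
true in $M$ and $\choice^M$ satisfies $\F$. As in~\cite{CGMW}, the arguments of
$\choice$ in $\varphi$ must have nonempty values in a model;
Remark~\ref{rem:empty} covers the other natural convention. For
$\BSTC^-$-formulae, $\choice^M$ is irrelevant and we omit it.

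\subsection{The decision problem for $\BSTC$-formulae}\label{sec:decision}

The choice-free case is well known (see~\cite{CGW17} and its references). We
include the standard argument.

\begin{lemma}\label{lem:small}
A satisfiable $\BSTC^-$-formula $\psi$ has a model with at most $|\psi|$ items.
Hence satisfiability for $\BSTC^-$ is in NP.
\end{lemma}

\begin{proof}
Given a model $M$, form a set $W$ from the values of the individual variables
of $\psi$ and one counterexample to each false atom of $\psi$. If this gives
nothing, let $W$ consist of any one item. Take $W$ as universe, and intersect
the value of each set variable with $W$. By induction, each term $T$ of $\psi$
now has value $T^M\cap W$. True atoms stay true, and false atoms keep their
counterexamples. A model of this size can be guessed and checked in polynomial
time.
\end{proof}

Now let $\varphi$ be any $\BSTC$-formula, and let
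$\choice(T_1),\dots,\choice(T_k)$ be its distinct choice terms, nested ones
included. Take new set variables $X_1,\dots,X_k$ for the menus and
$Y_1,\dots,Y_k$ for the choice sets. A prime on a term or formula means that
each outermost choice term $\choice(T_i)$ in it has been replaced by $Y_i$.
With $i,j$ ranging over $1,\dots,k$, put
\[
\varphi_0:=\varphi'\ \wedge\
\bigwedge_i\bigl(X_i=T_i'\wedge Y_i\neq\varnothing\wedge Y_i\subseteq X_i\bigr)
\ \wedge\ \bigwedge_{i,j}\bigl(X_i=X_j\Rightarrow Y_i=Y_j\bigr).
\]
In any model $M$ of $\varphi_0$, the rule $X_i^M\mapsto Y_i^M$ defines a choice
$c_M$ on at most $k$ menus.

\begin{lemma}\label{lem:flat}
The formula $\varphi$ has an $\F$-model over $U$ if and only if $\varphi_0$ has
a model $M$ over $U$ such that $c_M$ has an $\F$-lifting.
\end{lemma}

\begin{proof}
In an $\F$-model of $\varphi$, give $X_i$ and $Y_i$ the values of $T_i$ and
$\choice(T_i)$. Then $\varphi_0$ holds, and the interpretation of $\choice$
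lifts $c_M$.

Conversely, given $M$, interpret $\choice$ as an $\F$-lifting of $c_M$. By
induction, each term $T$ of $\varphi$ has the same value as $T'$. The only case
to check is $T=\choice(T_i)$. There $T_i$ has the value of $T_i'$, namely the
menu $X_i^M$, and the lifting sends it to $Y_i^M$. Since $\varphi'$ holds, so
does $\varphi$.
\end{proof}

It remains to write down the conditions of Theorems~\ref{thm:layers}
and~\ref{thm:beta}. Take new set variables $Z_0,\dots,Z_{k-1}$ for the layers.
For $\star\in\{=,\subseteq\}$, let $\lambda_i^\star$ be the formula
\[
\begin{array}{l}
\text{if } X_i\cap Z_0\neq\varnothing \text{ then } (X_i\cap Z_0)\star Y_i,\\
\qquad\vdots\\
\text{else if } X_i\cap Z_{k-1}\neq\varnothing \text{ then }
(X_i\cap Z_{k-1})\star Y_i,\\
\text{else } X_i\star Y_i,
\end{array}
\]
where ``if $p$ then $q$ else $r$'' stands for
$(p\wedge q)\vee(\neg p\wedge r)$. It has size $O(k)$, and it says that
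$\ell_D(X_i^M)\star Y_i^M$ for the layering $D=(Z_t^M)_{t<k}$. Define the
$\BSTC^-$-formula $\varphi_\F$ as follows:
\[
\begin{array}{l@{\qquad}l}
\F & \varphi_\F\\ \hline\\[-8pt]
\text{none} & \varphi_0\\[4pt]
\WARP & \varphi_0\wedge\bigwedge_i\lambda_i^{=}\\[4pt]
(\alpha) & \varphi_0\wedge\bigwedge_i\lambda_i^{\subseteq}\wedge
 \bigwedge_{i,j}\bigl(X_i\subseteq X_j\Rightarrow X_i\cap Y_j\subseteq Y_i\bigr)\\[4pt]
(\beta) & \varphi_0\wedge\bigwedge_{i,j}\bigl((X_i\subseteq X_j\wedge
 Y_i\cap Y_j\neq\varnothing)\Rightarrow Y_i\subseteq Y_j\bigr).
\end{array}
\]

\begin{theorem}\label{thm:main}
Under each of the unrestricted, $(\alpha)$-, $(\beta)$-, and
$\WARP$-semantics, satisfiability of $\BSTC$-formulae is NP-complete. This
holds with or without an upper bound on the number of choice terms.
\end{theorem}

\begin{proof}
Let $M$ be a model of $\varphi_0$. By Section~\ref{sec:lift}, $c_M$ has an
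$\F$-lifting exactly when $M$ satisfies $\varphi_\F$ for some values of the
variables $Z_t$. By Lemma~\ref{lem:flat}, therefore, $\varphi$ has an
$\F$-model if and only if $\varphi_\F$ is satisfiable. The formula $\varphi_\F$
has size $O(|\varphi|^2)$ and is computable in polynomial time, so
Lemma~\ref{lem:small} gives membership in NP.

For hardness, replace each variable $p$ of a propositional formula by an atom
$V_p=\varnothing$, with a separate set variable $V_p$ for each $p$. The result
has no choice terms. Since the choice $A\mapsto A$ obeys all three axioms, it
has an $\F$-model exactly when the propositional formula is satisfiable.
\end{proof}

\begin{remark}\label{rem:empty}
The theorem also holds if empty arguments are allowed, with
$\choice^M(\emptyset)=\emptyset$. In $\varphi_0$, weaken $Y_i\neq\varnothing$
to $X_i\neq\varnothing\Rightarrow Y_i\neq\varnothing$, and leave $\emptyset$
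out of the domain of $c_M$. A conjunct added in the table holds automatically
when one of its menus is empty, so nothing else changes.
\end{remark}

\subsection{Complements}\label{sec:compl}

\subsubsection{$\WARP$-semantics}

Our proof bypasses the two criteria for $\WARP$ given in~\cite{CGMW}, but both
can be recovered quickly. The \emph{regions} of a choice
$c\colon\Omega\rightrightarrows U$ are the classes of items of $\bigcup\Omega$
that belong to the same sets $A$ and $c(A)$, for $A\in\Omega$. A total preorder
is \emph{Noetherian} if every nonempty subset has a greatest element.

\begin{corollary}[{\cite[Theorem 3]{CGMW}}]\label{cor:regions}
A choice $c\colon\Omega\rightrightarrows U$ has a $\WARP$-lifting if and only
if its regions carry a Noetherian total preorder such that, for each
$A\in\Omega$, the regions inside $c(A)$ are exactly the greatest among those
inside $A$.
\end{corollary}

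\begin{proof}
\emph{(Necessity)} Take $D$ as in Theorem~\ref{thm:layers}(a). Rank each region
by the first layer that it meets, earlier being greater. A region inside $A$ is
then greatest there exactly when it meets $\ell_D(A)=c(A)$, that is, when it
lies inside $c(A)$.

\emph{(Sufficiency)} The indifference classes are well-ordered from the
greatest down. Their unions form a layering $D$ with $\ell_D=c$ on $\Omega$,
so Theorem~\ref{thm:layers}(a) applies.
\end{proof}

\begin{remark}
The second criterion of~\cite{CGMW} characterizes satisfiability. In our
terms, it asks for a model $M$ of $\varphi_0$, together with a preorder for
$c_M$ as in Corollary~\ref{cor:regions}. The items of $M$, called
\emph{places}, are distinct patterns of membership in the terms of $\varphi$.
There may be at most $a+v+2^k$ of them, where $a$ counts the false atoms and
$v$ the individual variables.

Sufficiency follows from Corollary~\ref{cor:regions} and Lemma~\ref{lem:flat}.
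For necessity, take a $\WARP$-model of $\varphi$ with choice $c$. Form $W$ as
in Lemma~\ref{lem:small}, including also one item of each $c(T_i^M)$. Then
$\WARP$ gives $c(T_i^M\cap W)=c(T_i^M)\cap W$, so the proof of that lemma
applies with $c$ restricted to subsets of $W$. Corollary~\ref{cor:regions}
supplies the preorder. Merging items with the same pattern affects neither the
atoms nor the structure of the regions. Thus $\max(1,a+v+k)$ places suffice.
\end{remark}

\subsubsection{Rationalizable semantics}

A total choice $c$ is \emph{rationalizable} if there is an asymmetric relation
$\prec$ on $U$ such that, for every menu $A$,
\[
c(A)=\{u\in A: u\prec v\text{ for no }v\in A\}.
\]
The reduction proposed for this case in~\cite{CGMW} introduces the unary union
$\bigcup T$, and so leaves the language $\BSTC^-$. The next result shows that
no polynomial reduction to $\BSTC^-$ exists unless
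$\mathrm{NP}=\mathrm{PSPACE}$. It adapts the tree encoding of quantifiers
familiar from modal logic~\cite{Lad77}.

\begin{proposition}
Satisfiability of $\BSTC$-formulae by rationalizable total choices is
PSPACE-hard.
\end{proposition}

\begin{proof}
Deciding the truth of a closed quantified Boolean formula
$\Phi=Q_1p_1\cdots Q_np_n\,\theta$, with $\theta$ built from $\wedge$, $\vee$,
$\neg$, is PSPACE-complete~\cite{SM73}. Take set variables $L_0,\dots,L_n$ and
$P_1,\dots,P_n$. Turn $\theta$ into a term $\Theta$ by reading $p_j$, $\wedge$,
$\vee$, $\neg$ as $P_j$, $\cap$, $\cup$, and complement in $L_n$. Let
$\mathcal S_i=\{L_i\}$ if $Q_i=\exists$, and
$\mathcal S_i=\{L_i\cap P_i,\ L_i\setminus P_i\}$ if $Q_i=\forall$. Consider
the conjunction of $L_0\neq\varnothing$, $L_n\subseteq\Theta$, and, for
$1\le i\le n$,
\begin{align}
&\choice(L_{i-1})=L_{i-1},\qquad
 L_{i-1}\cap\choice(L_{i-1}\cup S)=\varnothing
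 &&(S\in\mathcal S_i),\label{eq:child}\\
&L_{i-1}\cap P_j\subseteq\choice\bigl(L_{i-1}\cup(L_i\setminus P_j)\bigr)
 &&(j<i),\label{eq:true}\\
&L_{i-1}\setminus P_j\subseteq\choice\bigl(L_{i-1}\cup(L_i\cap P_j)\bigr)
 &&(j<i).\label{eq:false}
\end{align}
It is computable from $\Phi$ in polynomial time.

Suppose that $\Phi$ is true. Let $U$ be a tree of partial truth assignments
witnessing this, with one child at existential steps and two at universal
steps. Let $L_i$ be its level $i$, let $P_j$ consist of the nodes that make
$p_j$ true, and let $u\prec v$ mean that $v$ is a child of $u$. The tree is
finite, so $\prec$ defines a total choice. Each leaf satisfies $\theta$. Nodes
of one level are unrelated, and each node of $L_{i-1}$ has a child in every
$S\in\mathcal S_i$, which gives \eqref{eq:child}. Children keep the truth
values already assigned, which gives \eqref{eq:true} and \eqref{eq:false}.

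Conversely, take a model rationalized by $\prec$. Let $u\in L_{i-1}$ and
$S\in\mathcal S_i$. By the second part of \eqref{eq:child}, $u\prec v$ for some
$v\in L_{i-1}\cup S$, and by the first part $v\in S$. By \eqref{eq:true} and
\eqref{eq:false}, $u$ and $v$ lie in the same sets $P_j$ with $j<i$. Downward
induction on $i$, starting from $L_n\subseteq\Theta$, now shows that for every
$u\in L_i$ the formula $Q_{i+1}p_{i+1}\cdots Q_np_n\,\theta$ is true when each
$p_j$ with $j\le i$ is read as ``$u\in P_j$''. Since $L_0$ is nonempty, $\Phi$
is true.
\end{proof}

\section{Conclusions}

For a choice on $k$ menus, $k$ layers certify liftability under $\WARP$.
Together with the instances of $(\alpha)$ on those menus, they also certify it
under $(\alpha)$. This places the four satisfiability problems
of~\cite{CGW17} in NP by one reduction. Rationalizability behaves differently:
it is PSPACE-hard, and we have not determined its exact complexity. It would
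also be of interest to know which other axioms of choice consistency, such as
path independence, admit short certificates of this kind.

\end{document}
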